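# A Sampled-Data Neurodynamic Approach With Order-Optimal Trajectory Length for Nonsmooth Quaternion Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A convergence theorem does not say how far the agents travel before they settle. This paper determines the worst-case order of that distance for nonsmooth convex quaternion distributed optimization problems (QDOPs) on $\mathbb H^n$ with inequality and affine equality constraints. The problem is assumed to be solvable and to satisfy a Slater-type condition, and the graph is undirected and connected. First, we show that nested convex sets in a $d$-dimensional ball of radius $r$ can be followed online with total movement $O(\sqrt d\,r)$. This removes the logarithmic factor from a bound of Bubeck, Klartag, Lee, Li and Sellke. A sampled-data quaternion-valued neurodynamic approach (QNA) is then built on this rule. All agents converge to one optimal solution, each along a curve of length at most $C\sqrt n\max\{R,\varepsilon\}$. Here $R$ is the initial distance to an optimal solution, $\varepsilon>0$ is chosen freely, and $C$ is an absolute constant. Finally, every convergent deterministic approach that uses local information must move some agent by at least $\frac32\sqrt nR$ on some problem. The QNA requires a common clock, exact averaging and exact local computation, and is not claimed to be computationally efficient.

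**INDEX TERMS** Convex body chasing, multi-agent system, nonsmooth optimization, quaternion, trajectory length.

## I. INTRODUCTION

Hamilton's quaternions [1] store three or four coupled signals in one number, which makes them convenient for color images and attitude data. When such data are spread over $N$ agents, one is led to the QDOP

$$
\min\ g(p)=\sum_{i=1}^N g_i(p)\quad\text{s.t.}\quad h_i(p)\le0,\quad D_ip=b_i,\quad i=1,\dots,N. \tag{1}
$$

Here $p\in\mathbb H^n$. The real-valued cost $g_i$, the real-valued constraint functions $h_i=(h_{i1},\dots,h_{im_i})$ and the quaternion data $D_i,b_i$ belong to agent $i$.

Centralized and distributed QNAs were developed in [2] and [3], and an adaptive exact penalty for real variables in [4]. Li, Luan, Qin and Feng [5, Theorem 22] give an adaptive QNA that converges to an optimal solution of (1). They assume a Slater point, Lipschitz costs, bounded local constraint sets and matrices of full row rank. Later work obtains iteration bounds for nonsmooth distributed problems [6], [7].

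For a continuous-time system, a decay rate can be altered by rescaling time, whereas the length of a trajectory cannot. Length is also the control effort $\int\|\dot p_i\|\,dt$, and it determines the time spent moving under a speed limit. For the QNA of [5], no function of the dimension and the initial distance bounds the length (Example 16).

Two lines of work address length for a single agent.

- Gradient flows of convex functions that have a minimizer have finite length. The general upper bounds in [8]–[10] grow at least exponentially with the dimension $d$.
- In nested convex body chasing [11], [12], a player must remain inside a decreasing sequence of revealed convex sets. The bound $O(d\log d)$ of [13] was improved to $O(\sqrt{d\log d})$ in [14], against the lower bound $\Omega(\sqrt d)$ of [11]. Reference [14] is the closest earlier work, and its bound is the best one known to us.

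The contributions of this paper are as follows.

- Compared with [5], convergence of the decision variables is strengthened to convergence with length $O(\sqrt n\max\{R,\varepsilon\})$. The constant does not depend on $N$, the graph, the functions or the Slater margin. The Lipschitz, boundedness and rank assumptions are dropped. This is achieved by a new QNA, whose requirements are listed in Remark 15.
- The factor $\sqrt n$ is shown to be necessary, on every graph, for deterministic approaches that use local information.
- Compared with [14], the movement bound for Euclidean nested chasing is reduced to the optimal order $\sqrt d$.

Section II develops the chasing rule, and Section III states the assumptions. Section IV presents and analyzes the QNA. Section V gives an example, and Section VI concludes.

## II. PRELIMINARIES

### A. NOTATIONS AND GRAPH THEORY

The Euclidean norm is $\|\cdot\|$, the closed ball is $B(o,r)$, and $\Pi_K$ is the projection onto $K$. A *body* is a nonempty compact convex set, possibly without interior. A rule is *online* if its $k$th output depends only on the inputs with index at most $k$. Probability measures are identified with their densities.

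The communication graph has adjacency matrix $(a_{ij})$ and Laplacian $L$. If it is undirected and connected, then $e^{-sL}$ is a stochastic matrix that tends to $\mathbf 1\mathbf 1^{\mathrm T}/N$ as $s\to\infty$.

### B. QUATERNION ALGEBRA ANALYSIS

With $\langle p,q\rangle=\mathcal R(p^{\mathrm H}q)$, where $\mathcal R$ is the real part, $\mathbb H^n$ is a Euclidean space of real dimension $4n$. For a convex function $f:\mathbb H^n\to\mathbb R$, put

$$
\partial f(p)=\{\eta: f(q)\ge f(p)+\langle\eta,q-p\rangle\ \text{for all }q\}.
$$

These sets are nonempty, and they are uniformly bounded as $p$ ranges over a bounded set.

### C. NECESSARY DEFINITIONS AND LEMMAS

This subsection takes place in $\mathbb R^d$. Call a function $m$ *admissible* if $m(y)=\exp(-\|y\|^2/2-V(y))$ with $V$ finite and convex. Define the metric

$$
\rho(y,y')=\|y-y'\|+\mathbf 1_{\{y\ne y'\}},
$$

which charges both for the size of a move and for making it. Let $\mathcal L$ be the set of Borel functions $u$ with $|u(y)-u(y')|\le\rho(y,y')$. Let $W(\mu,\mu')$ be the infimum of $\mathbb E\rho(Y,Y')$ over couplings of $\mu$ and $\mu'$.

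**Lemma 1 ([15]–[18]):**

1. Let $\theta$ be uniform on the unit sphere. The Steiner point $\operatorname{st}(K)=d\,\mathbb E[\theta\max_{x\in K}\langle\theta,x\rangle]$ lies in the relative interior of the body $K$. It is continuous in the Hausdorff metric [15].
2. If the probability density $\pi$ is admissible and $\varphi$ is 1-Lipschitz, then $\int e^{a(\varphi-\int\varphi\pi)}\pi\le e^{a^2/2}$ for all real $a$. In particular, $\operatorname{Var}_\pi\varphi\le1$ [16].
3. Marginals of log-concave functions are log-concave [17].
4. For probability measures with finite first moments, the infimum defining $W$ is attained, and $W(\mu,\mu')=\sup_{u\in\mathcal L}\int u(\mu-\mu')$. This is Kantorovich–Rubinstein duality for a lower semicontinuous metric [18, Theorems 1.3 and 1.14].

The next lemma follows a decreasing sequence of weights at a cost that does not depend on the number of steps.

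**Lemma 2:** Let $m_0\ge m_1\ge\cdots$ be admissible. Put $\pi_t=m_t/\int m_t$ and $\Lambda_t=-\ln\int m_t$. There is an online choice of probability densities $\mu_t$, with $\mu_0=\pi_0$, such that for every $T$,

$$
\sum_{t=1}^T\Big[W(\mu_{t-1},\mu_t)+\int\mu_t\ln\frac{m_{t-1}}{m_t}\Big]+W(\mu_T,\pi_T)\le93+135(\Lambda_T-\Lambda_0). \tag{2}
$$

Fix $\kappa=270$ and $\beta=\kappa^2/2$.

**Definition 3:** A *scheme with constant $A\ge0$* assigns to each body $K$ a function $V_K$ and a map $M_K$ with the following properties.

- **(S1)** $V_K$ is convex, $0\le V_K(z)\le A+\beta\operatorname{dist}(z,K)^2$, and $V_{K'}\ge V_K$ whenever $K'\subseteq K$.
- **(S2)** $M_K:\mathbb R^d\to K$ is 1-Lipschitz.
- **(S3)** For each *anchor* $z\in\mathbb R^d$ there is a deterministic online rule that, given bodies $K_0\supseteq K_1\supseteq\cdots$, selects $c_t\in K_t$ with $c_0=M_{K_0}(z)$ and, for every $T$,

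$$
\sum_{t=1}^T\|c_t-c_{t-1}\|+\|c_T-M_{K_T}(z)\|\le1+V_{K_T}(z)-V_{K_0}(z).
$$

**Lemma 4:** There is a scheme with constant $d^2$.

**Lemma 5:** If there is a scheme with constant $A$, then there is one with constant $(A+\beta d)/2$.

Lemmas 2, 4 and 5 are proved in Appendices A, B and C.

**Proposition 6:** Given a ball $B(o,r)\subset\mathbb R^d$, there is a deterministic online rule that, for any bodies $B(o,r)\supseteq K_0\supseteq K_1\supseteq\cdots$, selects $c_k\in K_k$ with

$$
\sum_{k\ge1}\|c_k-c_{k-1}\|\le C_0\sqrt d\,r,\qquad C_0=2\beta+2=72902.
$$

*Proof:* Translate and rescale so that $o=0$ and $r=\sqrt d$. Start from Lemma 4 and apply Lemma 5 a total of $\lceil\log_2d\rceil$ times. This gives a scheme with constant at most $(\beta+1)d$. With anchor $0$, properties (S1) and (S3) bound the movement by

$$
1+(\beta+1)d+\beta d\le C_0d=C_0\sqrt d\,r.\qquad\blacksquare
$$

Since the rule is deterministic, the bound also holds when each body depends on the points selected earlier.

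**Remark 7:** Gaussian weights and the Steiner point were used for nested chasing in [14], and Lemma 4 is a variant of the Steiner point estimate there. The update in Lemma 2 is modeled on variational sandpile growth [19], [20]. Changing a random sample only rarely is a device from online learning [21]. The iterated Gaussian transform in Lemma 5 has the form of the Parisi recursion [22]. The new steps are the estimate (2) and its use to improve a scheme repeatedly.

## III. PROBLEM DESCRIPTION

Let $\mathcal A=\{p:D_ip=b_i\text{ for all }i\}$. Denote the feasible set of (1) by $X$ and its optimal set by $O$.

**Assumption 8:** All $g_i$ and $h_{ij}$ are finite and convex, $O\neq\emptyset$, and $X$ has nonempty interior relative to $\mathcal A$.

**Assumption 9:** The communication graph is undirected and connected.

Both assumptions follow from those of [5]. Put

$$
U_i=\sum_j\max\{0,h_{ij}\},\qquad f=\frac1N\sum_ig_i,\qquad U=\frac1N\sum_iU_i.
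$$

Then (1) is equivalent to minimizing $f$ over $X=\{p\in\mathcal A:U(p)=0\}$. Let $f^*$ be the minimum. Moreover,

$$
\mathcal A=\Big\{p:\Big(\frac1N\sum_iD_i^{\mathrm H}D_i\Big)p=\frac1N\sum_iD_i^{\mathrm H}b_i\Big\}. \tag{3}
$$

Indeed, for $p^*\in O$ the equation in (3) implies $\sum_i\|D_i(p-p^*)\|^2=0$, and the other inclusion is clear. Thus the problem is described entirely by network averages.

The two quantities to be compared are

$$
\ell_i=\text{length of }p_i(\cdot)\text{ on }[0,\infty),\qquad R=\min_{p^*\in O}\max_i\|p_i(0)-p^*\|.
$$

An agent that knew the whole problem could travel along a straight line. In a neurodynamic approach, however, agent $i$ examines $g_i$ and $h_i$ only at its own state. The following definition expresses this restriction without limiting communication, memory or computation.

**Definition 10:** Fix the graph, the initial states and the equality constraints. An *approach* assigns continuous trajectories $p_1,\dots,p_N$ to each problem. It is *local* if the following holds. Whenever two problems have the same $g_i,h_i$ on an open set $\Omega_i\ni p_i(0)$ for every $i$, their trajectories agree up to the first time at which some $p_i$ leaves $\Omega_i$.

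## IV. MAIN RESULTS

The QNA alternates between averaging and moving. For $k=0,1,\dots$, agent $i$ obeys

$$
\begin{cases}
\dot p_i=0,\qquad \dot z_i=-\dfrac{1}{(2k+1-t)^2}\displaystyle\sum_ja_{ij}(z_i-z_j), & t\in[2k,2k+1),\\[3mm]
\dot p_i=x_k-p_i(2k+1),\qquad\dot z_i=0, & t\in[2k+1,2k+2).
\end{cases} \tag{4}
$$

The variable $z_i$ is reset at even times. The first line has transition matrix $e^{-sL}$ with $s=(2k+1-t)^{-1}-1$. Hence $z_i$ extends continuously to time $2k+1$, where it equals the average of the $z_j(2k)$.

The first reset is $z_i(0)=(p_i(0),D_i^{\mathrm H}D_i,D_i^{\mathrm H}b_i)$. By (3), at time 1 every agent knows $\mathcal A$, its real dimension $d\le4n$, and the point

$$
o=\Pi_{\mathcal A}\Big(\frac1N\sum_ip_i(0)\Big).
$$

If $d=0$, set $x_k=o$ for all $k$; the two theorems below are then immediate. Otherwise, identify $\mathcal A$ isometrically with $\mathbb R^d$, with origin $o$. Balls and interiors in the construction and its analysis refer to $\mathcal A$.

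Fix a common $\varepsilon>0$ and put $P_0=\mathcal A$. Every agent runs the same deterministic rule.

1. Let $r_k$ be the least number in $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\operatorname{dist}(o,P_k)\le r_k/2$. Put $K_k=P_k\cap B(o,r_k)$.
2. Obtain $c_k\in K_k$ from Proposition 6, restarting that rule whenever $r_k$ changes. Set
$$
x_k=(1-d^{-1/2})\,c_k+d^{-1/2}\operatorname{st}(K_k). \tag{5}
$$
3. At time $2k+2$, agent $i$ is at $x_k$. It resets $z_i$ to $(g_i(x_k),U_i(x_k),\xi_{ik},\zeta_{ik})$, with any $\xi_{ik}\in\partial g_i(x_k)$ and $\zeta_{ik}\in\partial U_i(x_k)$. Averaging provides $f(x_k)$, $U(x_k)$, and subgradients $\xi_k\in\partial f(x_k)$ and $\zeta_k\in\partial U(x_k)$.
4. Let $v_k=\min\{f(x_j):j\le k,\ U(x_j)=0\}$, with $\min\emptyset=+\infty$. Set
$$
P_{k+1}=\{x\in P_k:\ U(x_k)+\langle\zeta_k,x-x_k\rangle\le0,\ \ f(x_k)+\langle\xi_k,x-x_k\rangle\le v_k\}. \tag{6}
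$$

**Remark 11:** No agent needs $N$, an eigenvalue of $L$, a Lipschitz constant, a penalty threshold or a bound on $R$. With least-norm subgradients, the QNA is local in the sense of Definition 10. The averaging step is a prescribed-time consensus protocol [23]. The inequalities in (6) are the cuts of level methods [24]; see [25] for cutting planes in networks. Doubling the radius is standard in nested chasing [12], [13]. In (5), the first term keeps the trajectory short, and the second prevents it from stalling at the boundary of $K_k$.

**Theorem 12:** Under Assumptions 8 and 9, the solution of QNA (4) from any initial states exists for all $t\ge0$ and is bounded. For every agent $i$,

$$
\ell_i\le C\sqrt n\,\max\{R,\varepsilon\},\qquad C=1.2\times10^6. \tag{7}
$$

*Proof:* The numbers $v_k$ are nonincreasing and at least $f^*$. By the subgradient inequality and induction,

$$
O\subseteq\{x\in X:f(x)\le v_k\}\subseteq P_{k+1}. \tag{8}
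$$

Thus every $K_k$ is a body, and the construction continues for all $k$.

Let $p^*\in O$ attain $R$. The mean of the initial states is within $R$ of $p^*$, and projection is nonexpansive. Hence $\|o-p^*\|\le R$ and $\|p_i(0)-o\|\le2R$.

The radii $r_k$ are nondecreasing. If $r_k>\varepsilon$, minimality and (8) give

$$
r_k/4<\operatorname{dist}(o,P_k)\le R.
$$

There are therefore finitely many distinct radii, and their sum is at most $8\max\{R,\varepsilon\}$.

Call a maximal run of indices with the same radius $r$ a *phase*. Within a phase the bodies are nested. Put $w(K)=\mathbb E\max_{x\in K}\langle\theta,x\rangle$, which lies in $[0,r]$ for $K\subseteq B(o,r)$. The formula in Lemma 1(1) gives

$$
\|\operatorname{st}(K_{k+1})-\operatorname{st}(K_k)\|\le d\,\big(w(K_k)-w(K_{k+1})\big).
$$

So the Steiner points move at most $dr$ during the phase. By (5) and Proposition 6, the points $x_k$ move at most $(C_0+1)\sqrt d\,r$.

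Entering a later phase of radius $r$ costs at most $2r$, and reaching $x_0$ costs at most $2R+r_0$. The trajectory of agent $i$ is the polygon $p_i(0),x_0,x_1,\dots$. Consequently,

$$
\ell_i\le2R+8(C_0+3)\sqrt d\,\max\{R,\varepsilon\},
$$

and (7) follows from $d\le4n$.

In particular, the $x_k$ are bounded, and so are the reset values of the $z_i$. Between resets, each $z_i$ remains in the convex hull of those values. ∎

**Theorem 13:** Under Assumptions 8 and 9, for any initial states and any $\varepsilon>0$, all states $p_i(t)$ of QNA (4) converge to the same optimal solution of QDOP (1), along trajectories that satisfy (7).

*Proof:* By Theorem 12, the sequence $x_k$ converges to some $\bar x\in\mathcal A$, and every $p_i(t)$ tends to $\bar x$. Let $v=\lim v_k\in[f^*,+\infty]$.

Substitute $x=x_{k+1}\in P_{k+1}$ in (6). The subgradients are bounded and $x_{k+1}-x_k\to0$, so

$$
U(\bar x)=0,\qquad f(\bar x)\le v.
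$$

It remains to prove $v=f^*$. Suppose that $v>f^*$.

By Assumption 8, interior points of $X$ come arbitrarily close to an optimal solution. Hence $\{x\in X:f(x)\le v\}$ has nonempty interior. By (8), so does $P_\infty=\bigcap_kP_k$.

Let $r$ be the radius of the last phase. By compactness, $P_\infty$ meets $B(o,r/2)$. Since $P_\infty$ is convex, $K_\infty=P_\infty\cap B(o,r)$ also has nonempty interior.

In the last phase, $K_k$ decreases to $K_\infty$ and therefore converges to it in the Hausdorff metric. By Proposition 6, $c_k$ converges to some $\bar c\in K_\infty$. Lemma 1(1) now gives

$$
\bar x=(1-d^{-1/2})\,\bar c+d^{-1/2}\operatorname{st}(K_\infty)\in\operatorname{int}K_\infty.
$$

For large $k$ we thus have $x_k\in\operatorname{int}P_{k+1}$.

For such $k$, the first inequality in (6) gives $U(x_k)=0$, so $v_k\le f(x_k)$. The second then gives $\langle\xi_k,x-x_k\rangle\le0$ for all $x\in\mathcal A$ near $x_k$. Hence this linear expression vanishes on $\mathcal A$, and the feasible point $x_k$ minimizes $f$ on $\mathcal A$. Therefore $v_k=f^*$, a contradiction. ∎

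The next theorem shows that (7) is optimal up to its absolute constant when $\varepsilon\le R$. Its proof encodes the hypercube construction of [11] in one cost function.

**Theorem 14:** Fix $n\ge1$, $R>0$ and any graph. Let all agents start at $0$, with no equality constraints. Consider a local approach whose states converge to an optimal solution on every problem satisfying Assumption 8. Then some such problem, with Lipschitz costs, bounded constraint sets and initial distance $R$, has

$$
\ell_1\ge\tfrac32\sqrt n\,R.
$$

*Proof:* Put $d=4n$ and let $y_1,\dots,y_d$ be real coordinates on $\mathbb H^n$. Choose the unit of length so that $R=\sqrt d$. For $s\in\{-1,1\}^d$, define

$$
g_1(y)=\max_{1\le j\le d}\,[4(d+2)]^{-j}\,|y_j-s_j|.
$$

Take $g_i=0$ for $i\ne1$, and $h_i(y)=\|y\|^2-4d$ for all $i$. The unique optimal solution is $s$.

If $\ell_1\ge d$ for some $s$, we are done. Otherwise $\|p_1(t)\|<d$ for every $s$ and $t$. For $1\le k\le d$, let

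$$
\Omega^k=\Big\{y:\|y\|<d+1,\ \max_{j\le k}|y_j-s_j|>\tfrac14\Big\}.
$$

These open sets contain $0$ and increase with $k$. On $\Omega^k$, the terms of $g_1$ with $j>k$ are smaller than $\frac14[4(d+2)]^{-k}$, while some term with $j\le k$ exceeds this number. Hence both $\Omega^k$ and the restriction of $g_1$ to it depend only on $s_1,\dots,s_k$.

Let $t_k$ be the first time at which $p_1$ leaves $\Omega^k$, and put $t_0=0$. Each $t_k$ is finite because $p_1(t)\to s$. By locality, $p_1(t_k)$ depends only on $s_1,\dots,s_k$.

We can therefore choose the signs successively so that $s_{k+1}[p_1(t_k)]_{k+1}\le0$. At time $t_{k+1}\ge t_k$, the same coordinate is within $1/4$ of $s_{k+1}$. Agent 1 thus travels at least $3/4$ during each of the $d$ intervals $[t_k,t_{k+1}]$. This gives $\ell_1\ge3d/4=\frac32\sqrt nR$. ∎

**Remark 15:** Theorem 13 has weaker hypotheses on the problem than [5, Theorem 22] and a stronger conclusion for the decision variables. It concerns different dynamics, with the following costs.

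- The agents need a common clock, and they disclose sampled values and subgradients to their neighbors.
- The averaging gain in (4) is unbounded near each deadline. Summation over a spanning tree can replace it without changing the proofs.
- The auxiliary variables are proved bounded, but not convergent. No decay rate in time is asserted.
- The stored cuts accumulate. The rule of Proposition 6 uses exact integrals and transport plans, and its constant has not been optimized.

For a simpler rule, take $x_k=\operatorname{st}(K_k)$. The same proofs then give convergence with $\ell_i\le(32n+18)\max\{R,\varepsilon\}$.

## V. ILLUSTRATIVE EXAMPLE

**Example 16:** Take two adjacent agents, $p=(p^{(1)},p^{(2)})\in\mathbb H^2$ and $\lambda>0$. Let

$$
g_1(p)=-g_2(p)=\lambda\,\mathcal R(p^{(1)}),
$$

and give both agents the constraints $\|p\|^2\le\lambda^2$ and $p^{(2)}=0$. The assumptions of [5] hold. Start both agents at the optimal solution $0$, with zero auxiliary variables $z_i$. Then $R=0$.

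The QNA [5, (16)] has a solution with $p_1=-p_2=(x,0)$ and $z_1=-z_2=(y,0)$, where $x$ and $y$ are real and

$$
\dot x=-\lambda-2x-2y,\qquad\dot y=2x.
$$

Hence $x(t)=-(\lambda/\sqrt3)\,e^{-t}\sin(\sqrt3\,t)$, and the inequality constraints remain inactive. Evaluating at $t=\pi/(2\sqrt3)$ gives $\ell_1>\lambda/5$, which is unbounded in $\lambda$. For QNA (4), Theorem 12 gives $\ell_i\le\sqrt2\,C\varepsilon$ for every $\lambda$.

## VI. CONCLUSION

For solvable convex QDOPs with a Slater-type condition on a connected undirected graph, the worst-case distance that an agent must travel is of order $\sqrt n$ times the initial distance. QNA (4) attains this order whenever its starting radius $\varepsilon$ is at most the initial distance. The proof rests on an $O(\sqrt d)$ movement bound for nested convex sets. An efficient implementation, and a finite-dimensional autonomous flow with the same guarantee, are left open.

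## APPENDIX

### A. PROOF OF LEMMA 2

*Step 1: Two estimates.* For $u\in\mathcal L$, the function $\varphi(y)=\inf_{y'}\{u(y')+\|y-y'\|\}$ is 1-Lipschitz and satisfies $\varphi\le u\le\varphi+1$. Lemma 1(2), with $a=\pm1$, gives

$$
\int e^{u}\pi_s\cdot\int e^{-u}\pi_s\le e^2. \tag{9}
$$

For $t\ge s$ we have $\pi_t\le e^{\Lambda_t-\Lambda_s}\pi_s$. By Jensen's inequality and Lemma 1(2),

$$
\int\varphi(\pi_t-\pi_s)\le\ln\int e^{\varphi-\int\varphi\pi_s}\pi_t\le\Lambda_t-\Lambda_s+\tfrac12.
$$

Lemma 1(4) then yields

$$
W(\pi_s,\pi_t)\le\Lambda_t-\Lambda_s+\tfrac32. \tag{10}
$$

*Step 2: The update.* Multiply all weights by one constant so that $m_0=\pi_0$. As long as $\int m_t\ge1/2$, we construct functions $0=u_0\le u_1\le\cdots$ in $\mathcal L$ such that each $\mu_t=e^{u_t}m_t$ is a probability density. Given $u_{t-1}$, maximize the concave functional

$$
J(u)=\int(u\,\mu_{t-1}-e^um_t),\qquad u\in\mathcal L.
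$$

A maximizer exists. Indeed, $|u(y)-u(0)|\le1+\|y\|$, so the integrals are finite and

$$
J(u)\le u(0)+C_1-C_2e^{u(0)}
$$

for constants $C_1$ and $C_2>0$. A maximizing sequence is therefore dominated in absolute value by $C_3+\|y\|$, and is bounded in $L^2(m_0)$. By weak compactness and Mazur's lemma, some convex combinations of its tails converge almost everywhere. They are still maximizing, by concavity. Their pointwise upper limit belongs to $\mathcal L$, and it is a maximizer by dominated convergence.

Since $m_t\le m_{t-1}$, the integrand of $J$ is nondecreasing in $u(y)$ as long as $u(y)\le u_{t-1}(y)$. The class $\mathcal L$ is closed under pointwise maxima. We may thus choose a maximizer $u_t\ge u_{t-1}$.

Differentiating $J$ with respect to an added constant gives $\int\mu_t=1$. Differentiating along the segment from $u_t$ to any $u\in\mathcal L$ gives $\int(u-u_t)(\mu_{t-1}-\mu_t)\le0$. By Lemma 1(4),

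$$
W(\mu_{t-1},\mu_t)=\int u_t(\mu_{t-1}-\mu_t). \tag{11}
$$

*Step 3: The cost while half the mass remains.* Suppose $\int m_T\ge1/2$. By the Cauchy–Schwarz inequality,

$$
\tfrac14\le\int e^{u_T}m_T\cdot\int e^{-u_T}m_T\le\int e^{-u_T}m_0.
$$

So (9) gives $\int e^{u_T}m_0\le4e^2<30$. Sum (11) by parts, using $u_0=0$ and $u_T\ge0$:

$$
\begin{aligned}
\sum_{t=1}^TW(\mu_{t-1},\mu_t)&\le\sum_{t=1}^T\int(u_t-u_{t-1})e^{u_{t-1}}m_{t-1}\\
&\le\sum_{t=1}^T\int(e^{u_t}-e^{u_{t-1}})m_0\le30.
\end{aligned} \tag{12}
$$

Since $m_t\ln(m_{t-1}/m_t)\le m_{t-1}-m_t$, we also have

$$
\sum_{t=1}^T\int\mu_t\ln\frac{m_{t-1}}{m_t}\le\int e^{u_T}(m_0-m_T)\le30. \tag{13}
$$

*Step 4: Restarting.* An epoch starts at time $s$ with $\mu_s=\pi_s$ and follows Step 2, with the weights divided by $\int m_s$. It ends at the first time $t$ with $\delta:=\Lambda_t-\Lambda_s>\ln2$. At that time set $\mu_t=\pi_t$ and start a new epoch.

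For this last step, (10), (12) and the triangle inequality give

$$
W(\mu_{t-1},\pi_t)\le30+\delta+\tfrac32.
$$

Jensen's inequality gives $\int\pi_t\ln(m_{t-1}/m_t)\le\Lambda_t-\Lambda_{t-1}\le\delta$. Adding (12) and (13), a completed epoch contributes at most $91.5+2\delta\le135\delta$ to (2).

The unfinished epoch contributes at most $60$ to the sum. Finally, (10) and (12) give $W(\mu_T,\pi_T)\le30+\ln2+\frac32<33$. Adding these bounds proves (2). ∎

### B. PROOF OF LEMMA 4

Let $\xi$ have density proportional to $e^{-\|\xi\|}$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=d(d+1)$. Define

$$
V_K(z)=\tfrac12\mathbb E\operatorname{dist}(z+\xi,K)^2,\qquad M_K(z)=\mathbb E\,\Pi_K(z+\xi).
$$

Comparison with the point $\Pi_K(z)$ gives

$$
V_K(z)\le\tfrac12d(d+1)+\tfrac12\operatorname{dist}(z,K)^2.
$$

Convexity and monotonicity are inherited from the squared distance, so (S1) holds with $A=d^2$. Property (S2) follows from nonexpansiveness of projections.

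For $K'\subseteq K$, put $\psi=\frac12\operatorname{dist}(\cdot,K')^2-\frac12\operatorname{dist}(\cdot,K)^2$. This function is nonnegative and has gradient $\Pi_K-\Pi_{K'}$. Integration by parts gives

$$
\|M_K(z)-M_{K'}(z)\|=\Big\|\mathbb E\Big[\psi(z+\xi)\frac{\xi}{\|\xi\|}\Big]\Big\|\le V_{K'}(z)-V_K(z).
$$

Thus $c_t=M_{K_t}(z)$ satisfies (S3). ∎

### C. PROOF OF LEMMA 5

*Step 1: The new functions.* Let $(V,M)$ be the given scheme and $\gamma$ the standard Gaussian density. Define

$$
m_{K,z}(y)=\gamma(y-z)\,e^{-V_K(y)/2},\qquad V'_K(z)=-\ln\int m_{K,z},\qquad M'_K(z)=\int M_K\,\pi_{K,z},
$$

where $\pi_{K,z}=m_{K,z}/\int m_{K,z}$. The weights $m_{K,z}$ are admissible.

The function $V'_K$ is nonnegative, increases when $K$ shrinks, and is convex by Lemma 1(3). Let $G$ be a standard Gaussian vector. Jensen's inequality under the law of $\Pi_K(z)+G$ gives

$$
\begin{aligned}
V'_K(z)&\le\tfrac12\operatorname{dist}(z,K)^2+\tfrac12\mathbb E\,V_K(\Pi_K(z)+G)\\
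&\le\tfrac12\operatorname{dist}(z,K)^2+\tfrac12(A+\beta d).
\end{aligned} \tag{14}
$$

The map $M'_K$ takes values in $K$. For unit vectors $a$ and $b$, the derivative of $\langle a,M'_K(z)\rangle$ in direction $b$ is the covariance of $\langle a,M_K(y)\rangle$ and $\langle b,y\rangle$ under $\pi_{K,z}$. Both variances are at most 1 by Lemma 1(2). Hence $M'_K$ is 1-Lipschitz.

*Step 2: The new rule.* Fix $z$ and bodies $K_0\supseteq K_1\supseteq\cdots$. Apply Lemma 2 to $m_t=m_{K_t,z}$, so that $\Lambda_t=V'_{K_t}(z)$. Gluing optimal couplings gives a Markov chain with

$$
Z_t\sim\mu_t,\qquad\mathbb E\rho(Z_{t-1},Z_t)=W(\mu_{t-1},\mu_t).
$$

This chain will supply anchors for the old rule.

We round the anchors so that the old outputs are measurable. By (S1), the convex functions $V_K$ with $K\subseteq K_0$ are uniformly bounded on bounded sets, and hence uniformly Lipschitz on bounded sets. Subdividing each unit cube finely enough gives a Borel map $y\mapsto\hat y$ with countable range, depending only on $K_0$, such that

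$$
\|\hat y-y\|\le\tfrac14,\qquad|V_K(\hat y)-V_K(y)|\le\tfrac14\quad\text{for all }K\subseteq K_0. \tag{15}
$$

Set $Y_0=M_{K_0}(Z_0)$. For $t\ge1$, let $s\ge0$ be the least index with $Z_{s+1}=\dots=Z_t$. Let $Y_t\in K_t$ be the last output of the old rule with anchor $\hat Z_t$ on the sequence $K_s,\dots,K_t$.

The new rule is $c_t=\mathbb EY_t$. It is deterministic and online, with $c_t\in K_t$ and $c_0=M'_{K_0}(z)$.

*Step 3: Its movement.* Split $\{1,\dots,T\}$ into maximal blocks $\{s+1,\dots,t\}$ on which the chain has a constant value $y$. By (S2), (S3) and (15), the polygon

$$
M_{K_s}(y),\ Y_{s+1},\dots,Y_t,\ M_{K_t}(y)
$$

has length at most

$$
2+V_{K_t}(y)-V_{K_s}(y)=2+2\ln\frac{m_s(y)}{m_t(y)}.
$$

Reaching its first vertex from $M_{K_s}(Z_s)$ costs at most $\|Z_{s+1}-Z_s\|$. The number of blocks is at most one more than the number of jumps of the chain. Therefore

$$
\sum_{t=1}^T\|Y_t-Y_{t-1}\|+\|Y_T-M_{K_T}(Z_T)\|\le2+2\sum_{t=1}^T\Big[\rho(Z_{t-1},Z_t)+\ln\frac{m_{t-1}(Z_t)}{m_t(Z_t)}\Big].
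$$

By (S2), we also have $\|\mathbb EM_{K_T}(Z_T)-M'_{K_T}(z)\|\le W(\mu_T,\pi_T)$. Taking expectations and applying (2) gives

$$
\begin{aligned}
\sum_{t=1}^T\|c_t-c_{t-1}\|+\|c_T-M'_{K_T}(z)\|&\le188+270(\Lambda_T-\Lambda_0)\\
&\le\kappa\big(1+V'_{K_T}(z)-V'_{K_0}(z)\big).
\end{aligned} \tag{16}
$$

*Step 4: Rescaling.* Put

$$
V''_K(z)=V'_{\kappa K}(\kappa z),\qquad M''_K(z)=\kappa^{-1}M'_{\kappa K}(\kappa z).
$$

Run the new rule on the bodies $\kappa K_t$ with anchor $\kappa z$, and divide its outputs by $\kappa$. Then (16) becomes (S3), and (S2) is preserved. Since $\beta=\kappa^2/2$, inequality (14) gives (S1) with constant $(A+\beta d)/2$. ∎
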